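# Zero training error for neural ODE in a long time horizon without local controllability

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider regularized empirical risk minimization for control-affine neural ODE with $N$ data in $\mathbb{R}^d$. Bárcena-Petisco proved that the optimal error is exactly zero in long time if small errors can be corrected at a proportional cost. For point targets this assumption is false whenever $N\ge d+2$. We prove that his conclusion holds without it, for every $N$, when the activation is a smooth rectifier such as the ELU. The result covers every loss that grows linearly away from a semialgebraic zero set containing a configuration of distinct points, and every data set in the orthant where the activation is affine, outside an algebraic hypersurface. For point targets we give explicit conditions. For the ReLU, the hyperbolic tangent, the sigmoid and the softplus we reach $N$ of order $d^2$. The main step shows that second order optimality conditions confine the points that carry a singular adjoint state to the orthant. An example shows that exceptional data sets do exist.

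**Key words:** data classification, ensemble controllability, exact penalization, Goh condition, neural ODE, optimal control

**AMS subject classification:** 34H05, 49K15, 53C17, 68T07, 93B05

**Abbreviated title:** Zero error without local controllability

## 1 Introduction

This paper concerns the training, in a long time horizon, of the control-affine neural ODE

$$\begin{cases}\dot y(t)=w(t)\sigma(y(t))+b(t),\\ y(0)=x.\end{cases}\tag{1.1}$$

Here $x\in\mathbb{R}^d$ with $d\ge2$, and the activation function $\sigma:\mathbb{R}\to\mathbb{R}$ is Lipschitz and acts on each coordinate. The control $u=(w,b)$ takes values in $\mathcal U:=\mathbb{R}^{d\times d}\times\mathbb{R}^d$, endowed with the Frobenius norm. A data set is an element $\mathbf x=(x^1,\dots,x^N)$ of $(\mathbb{R}^d)^N_*$, the set of $N$-tuples of distinct points. All the data are driven by the same control, and $\mathbf y(t;u)=(y^1(t),\dots,y^N(t))$ denotes their trajectories. Given a continuous error function $\mathcal E:(\mathbb{R}^d)^N\to[0,\infty)$, one minimizes

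$$J_T(u):=\mathcal E(\mathbf y(T;u))+\int_0^T|u(t)|^2dt.\tag{1.2}$$

We ask whether the minimizers fit the data exactly when $T$ is large.

If the data can be interpolated, the optimal error is $\mathcal O(1/T)$ by [EGPZ20]. The closest result to ours is [BP22, Theorem 2.3]: the error is zero for large $T$ if, in addition, any state with a small error can be corrected by a control proportional to that error. This local controllability assumption holds in some binary classification problems. However, (1.1) has only $d(d+1)$ scalar controls for $dN$ states. As a result, in the ensemble controllability problem, where each datum has its own target point, the assumption fails for every activation function as soon as $N\ge d+2$ (Proposition A.1).

Our contribution is to obtain zero error without local controllability. For smooth rectifiers we do so for any number of data (Theorem 2.3). For other activation functions, including the ReLU, we do so under a rank condition which allows $N$ to be of order $d^2$ (Theorem 2.6). We also record a formula for the time at which the error vanishes, which gives a quantitative form of [BP22, Theorem 2.3] (Proposition 2.1).

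The existence of interpolating controls has been studied for many architectures; see [RBZ21, CLLS23, CD25, ALZ26, Gug26]. The question of whether a penalized problem selects such a control belongs to the theory of exact penalization. There, exactness is equivalent to calmness of the value function [Bur91], and local exactness follows from controllability of the linearized system [Dol20]. Our tools come from sub-Riemannian geometry. They are the Goh and generalized Legendre conditions [Goh66, AS96], and the principle that the distance is Lipschitz where no minimizer satisfies them; see [AL09], [ABB19, Chapter 12] and, more recently, [Rif23, RR26]. Proposition 3.1 adapts that principle to target sets and to activations which are not $C^2$, and Theorem 2.6 is its application in the step-two case. For large $N$ the brackets of length two are far from spanning the state space, so those conditions cannot be excluded by a rank computation. The new ingredient which handles this is Lemma 3.3.

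## 2 Main results

### 2.1 The critical time

We write $Z:=\mathcal E^{-1}(0)$ and $H:=L^2(0,1;\mathcal U)$, with norm $\|\cdot\|$. The two assumptions of [BP22] are the following.

**Hypothesis 1** (Interpolation). There is $u\in H$ with $\mathbf y(1;u)\in Z$.

**Hypothesis 2** (Local controllability). There are $C_0,\varepsilon_0>0$ such that every $\overline{\mathbf x}\in(\mathbb{R}^d)^N_*$ with $\mathcal E(\overline{\mathbf x})<\varepsilon_0$ can be steered to $Z$ in time $1$ by a control of $L^\infty$ norm at most $C_0\mathcal E(\overline{\mathbf x})$.

Under Hypothesis 1 we define, with the convention $\sup\emptyset=0$,

$$V:=\min\{\|u\|^2:\mathbf y(1;u)\in Z\},\qquad T^*:=\sup_{\|u\|^2<V}\frac{V-\|u\|^2}{\mathcal E(\mathbf y(1;u))}\in[0,\infty].\tag{2.1}$$

The equivalence between calmness and exactness takes the following form.

**Proposition 2.1** (Critical time). *Assume Hypothesis 1.*

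1. *If $T<T^*$, every minimizer of $J_T$ has a strictly positive error.*
2. *If $T>T^*$, then $\inf J_T=V/T$ and every control satisfies*
$$\mathcal E(\mathbf y(T;u))\le\frac{T}{T-T^*}\big(J_T(u)-\inf J_T\big).\tag{2.2}$$
*In particular, every minimizer has zero error.*
3. *If Hypothesis 2 holds, then $T^*\le\max\{V/\varepsilon_0,\,2C_0\sqrt V\}$.*

Thus the conclusions of [BP22, Theorem 2.3], for minimizers and for almost minimizers, hold if and only if $T^*<\infty$. We replace Hypothesis 2 by a condition which does not involve the dynamics.

**Hypothesis 3** (Linear growth of the error). The set $Z$ is nonempty, and on each compact set there is $c>0$ such that $\mathcal E\ge c\operatorname{dist}(\cdot,Z)$.

Some condition of this kind is needed, since a quadratic error may remain positive for all $T$ [BP22, Proposition A.1].

### 2.2 Smooth rectifiers and any number of data

**Definition 2.2.** A Lipschitz function $\sigma$ is a *rectifier* if it is not affine, but it is affine with slope $\alpha\neq0$ on a half-line $[s_0,\infty)$. We take $s_0$ minimal and set $K:=[s_0,\infty)^d$. The rectifier is *smooth* if $\sigma\in C^1(\mathbb{R})$ and $\sigma'$ is locally Lipschitz.

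The main example is the exponential linear unit (ELU) of [CUH16], which equals $s$ for $s\ge0$ and $e^s-1$ for $s<0$. In that case $K$ is the nonnegative orthant. Any convolution of the ReLU or the leaky ReLU with a compactly supported mollifier is also a smooth rectifier.

A family of points is *in general position* if all its subfamilies with at most $d+1$ members are affinely independent. Our main result is the following.

**Theorem 2.3** (Zero error for any number of data). *Let $\sigma$ be a smooth rectifier and let $N\ge1$. Assume that $\mathcal E$ satisfies Hypothesis 3 and that $Z$ is semialgebraic and meets $(\mathbb{R}^d)^N_*$. Then Hypothesis 1 holds for every data set, and:*

1. *There is a nonzero polynomial $P$, depending only on $Z$, such that $T^*<\infty$ for every data set $\mathbf x\in K^N$ with $P(\mathbf x)\ne0$.*
2. *If $Z=\{\mathbf z\}$, then $T^*<\infty$ whenever both of these conditions hold:*
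   - *at least one of $\mathbf x$ and $\mathbf z$ belongs to $K^N$ and is in general position;*
   - *no invertible affine map sends $x^i$ to $z^i$ for $d+2$ different indices $i$.*

*In both cases, for all $T>T^*$ every minimizer of $J_T$ has zero error and (2.2) holds.*

Any data set can be placed in $K^N$ by a translation before training. The exceptional set in the first statement cannot be removed (Proposition A.2).

**Example 2.4** (Ensemble controllability). Let $\mathcal E(\mathbf y)=\frac1N\sum_i|y^i-z^i|$ with $\mathbf z\in(\mathbb{R}^d)^N_*$. The optimal error vanishes in long time for every $\mathbf z$ and almost every $\mathbf x\in K^N$. It also does so for every $\mathbf x$ and almost every $\mathbf z\in K^N$. If $N\ge d+2$ and $\mathbf z$ is interior to $K^N$, this happens even though there are states arbitrarily close to $\mathbf z$ whose correction has a cost bounded away from zero (Proposition A.1).

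**Example 2.5** (Classification and regression). The error $\frac1N\sum_i\operatorname{dist}(y^i,A_i)$, for nonempty closed semialgebraic sets $A_i$, satisfies Hypothesis 3 and has a semialgebraic zero set. By Hoffman's bound [Hof52], so does every convex piecewise affine error which vanishes somewhere. This includes the multiclass hinge loss and the $\ell^1$ regression loss with a fixed linear output layer.

The proof of Theorem 2.3 has three parts. If $T^*=\infty$, Proposition 3.1 gives a nonzero adjoint state which satisfies first and second order conditions. Lemma 3.3 shows that the points on which this adjoint state is nonzero never leave $K$, so they move by a common affine map. Finally, we show that this occurs only for exceptional data.

### 2.3 General activation functions and quadratically many data

For $a\in\{1,\dots,d\}$ we define

$$F_a(x):=\Big(1,\ \big(\sigma(x_k)\big)_k,\ \big(\sigma'(x_k)\big)_k,\ \big(\sigma'(x_k)\sigma(x_l)\big)_{k,\;l\ne a}\Big)\in\mathbb{R}^{d^2+d+1}.$$

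**Theorem 2.6** (Zero error under a rank condition). *Assume Hypotheses 1 and 3, and that $\sigma$ has a Lipschitz derivative near each of the numbers $x^i_k$. If for every $a$ the vectors $F_a(x^1),\dots,F_a(x^N)$ are linearly independent, then $T^*<\infty$.*

**Corollary 2.7** (Usual activation functions).

1. *Let $\sigma$ be the hyperbolic tangent, the sigmoid or the softplus, and let $N\le d^2+d+1$. For almost every data set, $T^*<\infty$ for all $\mathcal E$ satisfying Hypotheses 1 and 3.*
2. *Let $\sigma(s)=\max\{s,0\}$, $\varepsilon\in(0,1)$ and $N\le(1-\varepsilon)d(d-1)$. Let the data be independent standard Gaussian vectors. With probability at least $1-d^4\,2^{-\varepsilon(d-1)/2}$, we have $T^*<\infty$ for all $\mathcal E$ satisfying Hypothesis 3 whose zero set meets $(\mathbb{R}^d)^N_*$.*

## 3 Optimal control without local controllability

We prove Proposition 2.1 in Section 3.1 and construct the adjoint state in Section 3.2. Theorem 2.3 is proved in Section 3.3, and Theorem 2.6 and its corollary in Section 3.4. The indices $i,j$ label points and $a,k,l$ label coordinates. The constant $C$ may change from one occurrence to the next.

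### 3.1 Preliminaries

For $\nu=(M,c)\in\mathcal U$ we set $f_\nu(\mathbf y):=(M\sigma(y^i)+c)_{i=1}^N$, so that $\dot{\mathbf y}=f_{u(t)}(\mathbf y)$. The Lie bracket is $[f,g]:=Dg\,f-Df\,g$.

We use two standard consequences of Grönwall's lemma and the Arzelà–Ascoli theorem:

- For $u$ in a bounded subset of $H$, the flow maps and their inverses are uniformly Lipschitz. The trajectories from $\mathbf x$ are uniformly bounded and uniformly $\frac12$-Hölder.
- If the controls converge weakly and the initial values converge, then the trajectories converge uniformly.

In particular, $J_T$ has minimizers and the minimum in (2.1) is attained.

*Proof of Proposition 2.1.* Every control on $(0,T)$ has the form $u_T(t)=T^{-1}u(t/T)$ with $u\in H$, and

$$TJ_T(u_T)=T\mathcal E(\mathbf y(1;u))+\|u\|^2.$$

If $T<T^*$, this is smaller than $V$ for some $u$, whereas it is at least $V$ for all controls with zero error. If $T>T^*$, then (2.1) gives

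$$TJ_T(u_T)-V\ge(T-T^*)\,\mathcal E(\mathbf y(1;u))\quad\text{for all }u\in H.$$

Both sides vanish at a control which attains $V$. This proves the first two statements.

For the third, let $\|u\|^2<V$ and $E:=\mathcal E(\mathbf y(1;u))$. If $E\ge\varepsilon_0$, the quotient in (2.1) is at most $V/\varepsilon_0$. Otherwise, let $v$ be the correction given by Hypothesis 2. Running $u$ in time $\theta$ and then $v$ in time $1-\theta$ costs $\|u\|^2/\theta+\|v\|^2/(1-\theta)$. Taking the infimum over $\theta$ gives $\sqrt V\le\|u\|+C_0E$. Hence $V-\|u\|^2\le2C_0\sqrt V\,E$. ∎

### 3.2 Construction of an adjoint state when the error never vanishes

The adjoint system along a trajectory is $\dot{\mathbf p}=-Df_{u}(\mathbf y)^\top\mathbf p$, that is,

$$\dot p^i_k=-\sigma'(y^i_k)\,(w^\top p^i)_k.\tag{3.1}$$

Let $\chi(s)=0$ if $\sigma$ is affine in a neighbourhood of $s$, and $\chi(s)=1$ otherwise. This function is upper semicontinuous.

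We call $\mathbf q$ a *limiting normal* to $Z$ at $\mathbf z$ if it is a limit of vectors $(\mathbf y_n-\zeta_n)/|\mathbf y_n-\zeta_n|$, where $\mathbf y_n\notin Z$ tends to $\mathbf z$ and $\zeta_n$ is a point of $Z$ nearest to $\mathbf y_n$.

**Proposition 3.1** (Goh and Legendre conditions). *Assume Hypotheses 1 and 3, and that $T^*=\infty$. Let $\tau\in(0,1]$. Suppose that $\sigma$ has a locally Lipschitz derivative on an open set which contains all the coordinates of $\mathbf y(t;u)$ for $t\le\tau$ and $\|u\|^2\le V$.*

*Then there are a control $u=(w,b)\in H$, whose trajectory satisfies $\mathbf y(1)\in Z$, and a nonzero solution $\mathbf p$ of (3.1) on $[0,\tau]$ with the following properties, where all fields are evaluated at $\mathbf y(t)$. For all $t\in[0,\tau]$ and $\nu,\nu'\in\mathcal U$,*

$$\mathbf p\cdot f_\nu=0,\qquad \mathbf p\cdot[f_\nu,f_{\nu'}]=0.\tag{3.2}$$

*For almost every $t\in[0,\tau]$ and all $\nu\in\mathcal U$,*

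$$\frac12\frac{d}{dt}\big(\mathbf p\cdot Df_\nu f_\nu\big)\le \mathbf p\cdot Df_\nu[f_{u(t)},f_\nu]+R_t(f_\nu),\tag{3.3}$$

*where, for some constant $\Lambda>0$,*

$$R_t(\xi):=\Lambda\sum_{i,k}\chi(y^i_k)\,|(w^\top p^i)_k|\,|\xi^i_k|^2.$$

*If $\tau=1$, then $\mathbf p(1)$ is a limiting normal to $Z$ at $\mathbf y(1)$.*

The proof follows the scheme of [AS96, AL09]. We give it in full because the endpoint map need not be twice differentiable here, and because we need the precise form of $R_t$.

*Proof.* **Step 1: penalized problems.** Let $Z_u$ be the preimage of $Z$ under the flow of $u$ from time $\tau$ to time $1$, and let $e(u):=\operatorname{dist}(\mathbf y(\tau;u),Z_u)$. By Section 3.1 and Hypothesis 3,

$$e(u)\le C\,\mathcal E(\mathbf y(1;u))\quad\text{if }\|u\|^2\le V.\tag{3.4}$$

If $u_n\rightharpoonup u$, every limit of points of $Z_{u_n}$ belongs to $Z_u$. Hence $e$ is weakly sequentially lower semicontinuous, and $ne(u)+\|u\|^2$ has a minimizer $u_n=(w_n,b_n)$. We denote its trajectory by $\mathbf y_n$.

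By (3.4) and $T^*=\infty$, the minimum is smaller than $V$. Thus $\|u_n\|^2<V$ and $0<e(u_n)<V/n$. Along a subsequence, $u_n\rightharpoonup u$ with $e(u)=0$. This forces $\|u\|^2=V$, so the convergence is strong.

Let $\zeta_n\in Z_{u_n}$ be nearest to $\mathbf y_n(\tau)$, and let $\mathbf q_n:=(\mathbf y_n(\tau)-\zeta_n)/e(u_n)$. We may assume that $\mathbf q_n$ converges to a unit vector $\mathbf q$, which is a limiting normal if $\tau=1$. Let $\mathbf p_n$ and $\mathbf p$ be the adjoint states along $\mathbf y_n$ and $\mathbf y$ with values $\mathbf q_n$ and $\mathbf q$ at time $\tau$. Then $\mathbf p_n\to\mathbf p$ uniformly.

Changing $u_n$ on $(0,\tau)$ does not change $Z_{u_n}$. Therefore, for every $v\in L^2(0,\tau;\mathcal U)$, extended by zero, the function

$$h\mapsto n|\mathbf y(\tau;u_n+hv)-\zeta_n|+\|u_n+hv\|^2\tag{3.5}$$

has a minimum at $h=0$.

**Step 2: the first variation.** Let $\Delta:=\mathbf y(\cdot;u_n+hv)-\mathbf y_n$. Grönwall's lemma gives $\Delta=h\xi_n+\mathcal O(h^2)$ uniformly on $[0,\tau]$, where

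$$\dot\xi_n=Df_{u_n}(\mathbf y_n)\xi_n+f_v(\mathbf y_n),\qquad\xi_n(0)=0.$$

Differentiating (3.5) we obtain

$$\int_0^\tau\mathbf p_n\cdot f_v(\mathbf y_n)\,dt=\mathbf q_n\cdot\xi_n(\tau)=-\frac2n\langle u_n,v\rangle.\tag{3.6}$$

Letting $n\to\infty$ proves the first identity in (3.2).

**Step 3: the second variation.** Let $\xi$ solve the linearized equation along $(\mathbf y,u)$, and consider the quadratic form

$$Q(v):=\int_0^\tau\big(\mathbf p\cdot Df_v(\mathbf y)\,\xi+R_t(\xi)\big)dt.$$

We claim that $Q$ is not negative definite on any subspace of dimension $dN+1$.

Fix $n$ and suppose that $\xi_n(\tau)=0$. Then $\Delta(\tau)=\mathcal O(h^2)$, and $\langle u_n,v\rangle=0$ by (3.6). The minimality in (3.5) gives

$$n\,\mathbf q_n\cdot\Delta(\tau)+h^2\|v\|^2+\mathcal O(h^4)\ge0.\tag{3.7}$$

Set $\rho^i_k:=\sigma(y^i_{n,k}+\Delta^i_k)-\sigma(y^i_{n,k})-\sigma'(y^i_{n,k})\Delta^i_k$. Integrating the derivative of $\mathbf p_n\cdot\Delta$ and using (3.6), we find

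$$\mathbf q_n\cdot\Delta(\tau)=\int_0^\tau\sum_{i,k}(w_n^\top p_n^i)_k\,\rho^i_k\,dt+h^2\int_0^\tau\mathbf p_n\cdot Df_v(\mathbf y_n)\xi_n\,dt+\mathcal O(|h|^3).$$

For small $h$ we have $|\rho^i_k|\le\Lambda|\Delta^i_k|^2$, with $\Lambda$ independent of $n$ and $v$. At each time with $\chi(y^i_{n,k})=0$, we have $\rho^i_k=0$ for small $h$. Thus (3.7) and the reverse Fatou lemma give $Q_n(v)\ge-\|v\|^2/n$, where $Q_n$ is the form $Q$ built from $(\mathbf y_n,u_n,\mathbf p_n)$.

A subspace of dimension $dN+1$ contains, for each $n$, a unit vector $v_n$ with $\xi_n(\tau)=0$. A subsequence converges to a unit vector $v$ of that subspace. Since $u_n\to u$ strongly and $\chi$ is upper semicontinuous, $Q(v)\ge\limsup Q_n(v_n)\ge0$. The claim follows.

We use the claim in the following form.

(∗) *Let $\ell\in L^1(0,\tau)$, and let $\phi\mapsto v_\omega(\phi)$ be linear maps such that $Q(v_\omega(\phi))\to\int\ell\phi^2$ as $\omega\to\infty$, for every $\phi\in C_c^\infty(0,\tau)$. Then $\ell\ge0$ almost everywhere.*

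Indeed, otherwise we can use Lebesgue points of $\ell$ to find $dN+1$ test functions with disjoint supports and $\int\ell\phi^2<0$. On their span, $Q\circ v_\omega$ is negative definite for large $\omega$. In particular $v_\omega$ is injective there, and this contradicts the claim.

**Step 4: the Goh condition.** Take $v_\omega=\sqrt{2\omega}\,\phi\,(\nu\cos\omega t+\nu'\sin\omega t)$, and write

$$\xi=\sqrt{2/\omega}\,\big(\phi f_\nu\sin\omega t-\phi f_{\nu'}\cos\omega t+\eta\big).$$

Then $\eta(0)=0$ and $\dot\eta=Df_u\eta+r_1\sin\omega t+r_2\cos\omega t$, with $r_1,r_2\in L^1$ independent of $\omega$. By variation of constants and the Riemann–Lebesgue lemma, $\eta\to0$ uniformly. Consequently,

$$Q(v_\omega)\to\int_0^\tau\phi^2\,\mathbf p\cdot[f_\nu,f_{\nu'}]\,dt.$$

By (∗) and continuity, $\mathbf p\cdot[f_\nu,f_{\nu'}]\ge0$ on $[0,\tau]$. Exchanging $\nu$ and $\nu'$ completes the proof of (3.2).

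**Step 5: the Legendre condition.** Take $v_\omega=\dot\theta\,\nu$ with $\theta=\sqrt2\,\phi\sin\omega t$. Then $\xi=\theta f_\nu+\eta$, where

$$\dot\eta=Df_u\,\eta-\theta\,[f_u,f_\nu],\qquad\eta(0)=0.$$

Again $\eta\to0$ uniformly. The functions $\pi:=Df_\nu^\top\mathbf p$ and $\mu_\nu:=\pi\cdot f_\nu$ are absolutely continuous, because $\sigma'$ is locally Lipschitz. Integration by parts gives

$$\int_0^\tau\dot\theta\,\pi\cdot\xi\,dt=\int_0^\tau\theta^2\Big(-\frac12\dot\mu_\nu+\pi\cdot[f_u,f_\nu]\Big)dt-\int_0^\tau\theta\,\big(\dot\pi+Df_u^\top\pi\big)\cdot\eta\,dt.$$

The last integral tends to zero. Hence (∗) applies with $\ell=-\frac12\dot\mu_\nu+\pi\cdot[f_u,f_\nu]+R_t(f_\nu)$. This function is a quadratic form in $\nu$, so a countable dense set of values of $\nu$ gives (3.3) with a null set independent of $\nu$. ∎

We now write (3.2) in coordinates.

**Lemma 3.2** (Moment identities). *Assume (3.2). Let $s^i:=\sigma(y^i)$ and $m_{ak}:=\sum_ip^i_a\,\sigma'(y^i_k)\,s^i_a$. Then $m_{ak}=m_{ka}$, and every affine function $\psi:\mathbb{R}^d\to\mathbb{R}$ satisfies*

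$$\sum_ip^i_a\,\psi(s^i)=0,\qquad\sum_ip^i_a\,\sigma'(y^i_k)\,\psi(s^i)=m_{ak}\,\partial_a\psi.\tag{3.8}$$

*Moreover, for $\nu=(M,c)$,*

$$\mathbf p\cdot Df_\nu f_\nu=\sum_{a,k}M_{ak}M_{ka}\,m_{ak}.\tag{3.9}$$

*Proof.* The first identity in (3.8) is the first identity in (3.2) for the field $\psi(\sigma(y))e_a$. The bracket of the fields $\psi(\sigma(y))e_k$ and $\sigma(y_k)e_a$ is

$$\sigma'(y_k)\,\psi(\sigma(y))\,e_a-\partial_a\psi\;\sigma'(y_a)\,\sigma(y_k)\,e_k.$$

So the second sum in (3.8) equals $m_{ka}\partial_a\psi$. The choice $\psi(s)=s_a$ gives $m_{ak}=m_{ka}$. To obtain (3.9), take $\psi(s)=(Ms+c)_k$, multiply by $M_{ak}$ and sum over $a$ and $k$. ∎

### 3.3 Confinement of the adjoint state

Each $p^i$ solves its own linear equation, so it vanishes either everywhere or nowhere. We set $I:=\{i:p^i\neq0\}$.

**Lemma 3.3** (Confinement). *Let $\sigma$ be a smooth rectifier, and let $(\mathbf y,u,\mathbf p)$ satisfy (3.1)–(3.3) on $[0,1]$. Suppose that at some time $t_1$ the points $y^i(t_1)$, $i\in I$, belong to $K$ and are in general position. Then for every $t\in[0,1]$ the points $y^i(t)$, $i\in I$, belong to $K$ and are the images of the points $y^i(t_1)$ under a common invertible affine map.*

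The idea is that at most $d$ of these points can reach a given face of $K$ at once, so affine functions separate them. This reduces the nonlinear part of the problem to the matrix $m$, for which (3.3) gives a Grönwall inequality.

*Proof.* Let $S$ be the largest interval containing $t_1$ on which all the points indexed by $I$ lie in $K$. It is closed. On $S$ these points solve a common affine differential equation. Hence they move by invertible affine maps and remain in general position. It suffices to show that $S$ contains a neighbourhood in $[0,1]$ of each $t_0\in S$.

**Step 1: separating the points on a face.** Let $I_k:=\{i\in I:y^i_k(t_0)=s_0\}$. The points $y^i(t_0)$, $i\in I_k$, lie in a hyperplane. By general position there are at most $d$ of them, and they are affinely independent. As $\alpha\ne0$, the points $s^i(t_0)$, $i\in I_k$, are affinely independent too, and they remain so when their common $k$-th coordinate is deleted.

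We can therefore choose an interval $W$, which is a neighbourhood of $t_0$ in $[0,1]$, such that for all $t\in W$ and all $k$:

- $y^i_k>s_0$ for $i\in I\setminus I_k$, and $\sigma'(y^i_k)\ne0$ for $i\in I$;
- for each $i\in I_k$ there is an affine function $\psi^i_k$, which depends on $t$ and has uniformly bounded coefficients, such that
$$\partial_k\psi^i_k=0,\qquad\psi^i_k(s^j(t))=\delta_{ij}\quad\text{for }j\in I_k.$$

Let $g^i_k:=\sigma'(y^i_k)-\alpha$. On $W$ we have $p^ig^i_k=0$ unless $i\in I_k$. Subtract $\alpha$ times the first identity in (3.8) from the second. The choices $\psi=\psi^i_k$ and $\psi(s)=s_a$ give

$$p^i_a\,g^i_k=m_{ak}\,\partial_a\psi^i_k\quad(i\in I_k),\qquad m_{ak}=\sum_{i\in I_k}p^i_a\,g^i_k\,s^i_a.\tag{3.10}$$

It follows that $m(t_0)=0$ and that, on $W$,

$$p^i_k\,g^i_k=0,\qquad m_{kk}=0,\qquad\sum_i|p^i||g^i|\le C|m|.\tag{3.11}$$

**Step 2: the bracket term in (3.3).** Let $D^i:=\alpha\,\mathrm{Id}+\operatorname{diag}(g^i)$. For $\nu=(M,c)$,

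$$\mathbf p\cdot Df_\nu[f_u,f_\nu]=\sum_ip^i\cdot MD^i\Big(MD^i(ws^i+b)-wD^i(Ms^i+c)\Big).$$

If every $D^i$ is replaced by $\alpha\,\mathrm{Id}$, the sum vanishes by the first identity in (3.8). Thus (3.11) gives

$$\big|\mathbf p\cdot Df_\nu[f_u,f_\nu]\big|\le C|\nu|^2|u||m|\quad\text{on }W.\tag{3.12}$$

**Step 3: a differential inequality.** We prove that

$$|\dot m|\le C|u||m|\quad\text{almost everywhere on }W.\tag{3.13}$$

The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. So it is enough to consider a time $t$ at which $m$ and $\mathbf p$ are differentiable, (3.1) and (3.3) hold, and each of the functions $p^i_k$, $m_{ak}$ that vanishes at $t$ also has zero derivative there.

Fix $a$ and $k$. If $m_{ak}(t)=0$, then $\dot m_{ak}(t)=0$. Otherwise $a\ne k$, and (3.10) gives

$$1=\sum_{i\in I_k}s^i_a\,\partial_a\psi^i_k.$$

Hence some $i\in I_k$ satisfies $|\partial_a\psi^i_k|\ge1/C$. For this index $g^i_k\ne0$ by (3.10), so $p^i_k(t)=0$ by (3.11). Then $\dot p^i_k(t)=0$, and (3.1) yields

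$$(w^\top p^i)_k=0.$$

Since $m_{ka}=m_{ak}\neq0$, the same argument gives $j\in I_a$ with $|\partial_k\psi^j_a|\ge1/C$ and $(w^\top p^j)_a=0$.

With $t$ fixed, define $\nu=(M,c)$ by

$$Ms+c=\psi^i_k(s)\,e_k\pm\psi^j_a(s)\,e_a.$$

We claim that $R_t(f_\nu)=0$. Only the coordinates $k$ and $a$ can contribute. In coordinate $k$:

- the points outside $I$ have zero adjoint state;
- the points of $I\setminus I_k$ have $\chi=0$;
- the function $\psi^i_k$ vanishes at the points of $I_k\setminus\{i\}$;
- the point $i$ satisfies $(w^\top p^i)_k=0$.

Coordinate $a$ is treated in the same way, which proves the claim. Now (3.3), (3.9) and (3.12) give

$$\pm\,\partial_a\psi^i_k\;\partial_k\psi^j_a\;\dot m_{ak}\le C|u||m|.$$

Both signs are allowed, so (3.13) follows.

**Step 4: conclusion.** Since $m(t_0)=0$, Grönwall's lemma, applied forwards and backwards, gives $m=0$ on $W$. By (3.11), $\sigma'(y^i_k)=\alpha$ on $W$ for all $i\in I$ and all $k$. Thus $y^i_k(W)$ is an interval which meets $[s_0,\infty)$ and on which $\sigma'=\alpha$. The minimality of $s_0$ implies $y^i_k(W)\subset[s_0,\infty)$. Hence $W\subset S$. ∎

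We also need two facts from [BCR98, Sections 9.6 and 9.7].

- *Whitney stratification.* A semialgebraic set has a finite partition into smooth semialgebraic manifolds with this property: if points $\zeta_n$ of a stratum $\Sigma'$ tend to a point $\mathbf z$ of a stratum $\Sigma$, and $T_{\zeta_n}\Sigma'$ converges, then the limit contains $T_{\mathbf z}\Sigma$.
- *Semialgebraic Sard theorem.* The critical values of a smooth semialgebraic map from such a manifold to $\mathbb{R}^r$ form a semialgebraic set of dimension less than $r$. In particular, they lie in the zero set of a nonzero polynomial.

*Conclusion of the proof of Theorem 2.3.* Hypothesis 1 follows from Lemma B.1. Suppose that $T^*=\infty$ and apply Proposition 3.1 with $\tau=1$. Write $\mathbf z:=\mathbf y(1)\in Z$ and $\mathbf q:=\mathbf p(1)$, and note that $I\ne\emptyset$.

Assume that $\mathbf x$ or $\mathbf z$ belongs to $K^N$ and is in general position. Lemma 3.3 gives $A\in GL_d(\mathbb{R})$ and $c\in\mathbb{R}^d$ such that

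$$z^i=Ax^i+c\in K\quad\text{for }i\in I.\tag{3.14}$$

Since $\sigma$ is affine on $[s_0,\infty)$ with nonzero slope, (3.8) at time $1$ gives

$$\sum_{i\in I}q^i=0,\qquad\sum_{i\in I}q^i(z^i)^\top=0.\tag{3.15}$$

So the points $z^i$, $i\in I$, are affinely dependent. They are also in general position, and hence $|I|\ge d+2$. Together with (3.14), this proves the second statement.

For the first statement, fix a Whitney stratification of $Z$, and let $\Sigma$ be the stratum of $\mathbf z$. The vector from a point to a nearest point of $Z$ is orthogonal to the stratum of that nearest point. Since $\mathbf q$ is a limiting normal, we obtain $\mathbf q\perp T_{\mathbf z}\Sigma$. Consider the smooth semialgebraic map

$$G_{\Sigma,I}:\Sigma\times GL_d(\mathbb{R})\times\mathbb{R}^d\to(\mathbb{R}^d)^I,\qquad(\zeta,B,r)\mapsto(B\zeta^i+r)_{i\in I}.$$

By (3.14), it sends $(\mathbf z,A^{-1},-A^{-1}c)$ to $(x^i)_{i\in I}$. For any tangent vector $(\delta\zeta,\delta B,\delta r)$ at that point, (3.15) gives

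$$\sum_{i\in I}A^\top q^i\cdot\big(A^{-1}\delta\zeta^i+\delta B\,z^i+\delta r\big)=\mathbf q\cdot\delta\zeta=0.$$

The vector $(A^\top q^i)_{i\in I}$ is nonzero, so $(x^i)_{i\in I}$ is a critical value of $G_{\Sigma,I}$.

There are finitely many pairs $(\Sigma,I)$. For each of them, choose a nonzero polynomial in $(x^i)_{i\in I}$ which vanishes on the critical values of $G_{\Sigma,I}$. Let $P$ be the product of these polynomials and of the Gram determinants which express that $\mathbf x$ is in general position. Then $P$ depends only on $Z$, and we have shown that $\mathbf x\in K^N$ and $T^*=\infty$ imply $P(\mathbf x)=0$.

The last assertion of the theorem follows from Proposition 2.1. ∎

### 3.4 The rank condition

*Proof of Theorem 2.6.* Suppose that $T^*=\infty$. The trajectories with $\|u\|^2\le V$ are uniformly Hölder, so Proposition 3.1 applies for small $\tau$. Use (3.8) at $t=0$, taking $\partial_a\psi=0$ in the second identity. This gives $\sum_ip^i_a(0)F_a(x^i)=0$ for every $a$. Hence $\mathbf p(0)=0$, a contradiction. ∎

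*Proof of Corollary 2.7.* **Step 1: analytic activations.** In the three cases $\sigma'$ equals $1-\sigma^2$, $\sigma-\sigma^2$ and $1-e^{-\sigma}$, respectively. Thus $1,\sigma,\sigma',\sigma\sigma'$ are linearly independent. The components of $F_a$ are distinct tensor products of these four functions, so they are linearly independent as well. Hence the values of $F_a$ span $\mathbb{R}^{d^2+d+1}$. The Gram determinant of $F_a(x^1),\dots,F_a(x^N)$ is therefore a nonzero analytic function of $\mathbf x$, and it vanishes only on a null set.

**Step 2: the ReLU.** Hypothesis 1 follows from Lemma B.1, and almost surely no coordinate of the data is zero. Fix $a$ and consider the following subvector of $F_a(x)$:

$$\tilde F(x):=\big(\sigma(x_l)\,h_l(x)\big)_{l\ne a}\in(\mathbb{R}^d)^{d-1},\qquad h_l(x):=\big(1,(1_{x_k>0})_{k\ne l}\big).$$

Condition on $x^1,\dots,x^{i-1}$. The orthogonal complement $L$ of their images under $\tilde F$ has dimension at least $\varepsilon d(d-1)$. Let $L_l$ be its projection on the $l$-th factor, and call $l$ *good* if $\dim L_l\ge\varepsilon d/2$. Since $\sum_l\dim L_l\ge\dim L$ and $\dim L_l\le d$, there are at least $\varepsilon(d-1)/2$ good indices.

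Once the signs of the coordinates of $x^i$ are fixed, $\tilde F(x^i)$ is linear in $x^i$. So, up to a null event, $\tilde F(x^i)\perp L$ implies that $h_l(x^i)\perp L_l$ for every $l\neq a$ with $x^i_l>0$.

The probability that no good index has $x^i_l>0$ is at most $2^{-\varepsilon(d-1)/2}$. For a good index, the probability that $h_l(x^i)\perp L_l$ is at most $2^{-\varepsilon d/2}$. Indeed, on an affine subspace of codimension $r$ some $r$ coordinates are determined by the others, so it contains at most a fraction $2^{-r}$ of the vertices of the cube (as in [Odl88]).

Thus $\tilde F(x^i)$ lies in the span of the preceding vectors with probability at most $d\,2^{-\varepsilon(d-1)/2}$. We sum over $i\le N\le d^2$ and over $a$, and apply Theorem 2.6. ∎

## 4 Further comments and open problems

- **The ReLU with any number of data.** Theorem 2.3 covers arbitrarily small mollifications of the ReLU, but not the ReLU itself. A point outside $I$ may stay at the kink for a positive time. The remainder $\rho^i_k$ in the proof of Proposition 3.1 can then be of first order, and the second variation argument breaks down. We do not know whether the theorem remains true in this case.

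- **Data outside the orthant.** Lemma 3.3 needs one time at which the relevant points lie in $K$. Our proof does not cover arbitrary $N$ when both the data and the targets lie outside $K^N$, or when the activation has no affine part.

- **The size of the critical time.** Theorems 2.3 and 2.6 rely on compactness and give no upper bound for $T^*$. It would be useful to estimate $T^*$ in terms of $N$, $d$ and the distance to the exceptional set.

## A Two pathological situations

We first show that Example 2.4 is outside the scope of Hypothesis 2.

**Proposition A.1** (Failure of local controllability). *Let $N\ge d+2$, $\mathbf z\in(\mathbb{R}^d)^N_*$ and $\mathcal E(\mathbf y)=\frac1N\sum_i|y^i-z^i|$. Then Hypothesis 2 fails for every Lipschitz $\sigma$. If $\sigma$ is a rectifier and $\mathbf z$ is interior to $K^N$, there is $\delta>0$ such that the states which can be steered to $\mathbf z$ with $\|u\|\le\delta$ lie in a proper linear subspace.*

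*Proof.* The space $\{f_\nu(\mathbf z):\nu\in\mathcal U\}$ has dimension at most $d(d+1)<dN$. Let $\mathbf q$ be a unit vector orthogonal to it. A trajectory from $\mathbf z+\varepsilon\mathbf q$ with a control of size $\mathcal O(\varepsilon)$ stays within $\mathcal O(\varepsilon)$ of $\mathbf z$. Hence $\mathbf q\cdot\dot{\mathbf y}=\mathcal O(\varepsilon^2)$, and for small $\varepsilon$ the trajectory cannot reach $\mathbf z$ in time $1$.

For the second assertion, a trajectory which ends at $\mathbf z$ with $\|u\|$ small stays in $K^N$. Its initial state is therefore of the form $(Az^i+c)_i$. These states form a subspace of dimension at most $d(d+1)$. ∎

Next, we show that the exceptional set in Theorem 2.3 is needed and must depend on $Z$.

**Proposition A.2** (Existence of exceptional data). *Let $\sigma$ be a smooth rectifier, let $N\ge d+2$, and let $\mathbf x$ be any data set interior to $K^N$. There is a closed ball $Z$, meeting $(\mathbb{R}^d)^N_*$, such that $T^*=\infty$ for $\mathcal E=\operatorname{dist}(\cdot,Z)$.*

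*Proof.* Let $L:=\{(Ax^i+c)_i:(A,c)\in\mathcal U\}$, which is a proper subspace, and let $\mathbf q\perp L$ be a unit vector. Choose $\varepsilon>0$ so small that all trajectories with $\|u\|\le\varepsilon$ stay in $K^N$, and hence in $L$. Set $z^i:=x^i+\varepsilon e_1$, and let $Z$ be the closed unit ball centred at $\mathbf z+\mathbf q$. Then $Z\cap L=\{\mathbf z\}$ and $0<V\le\varepsilon^2$. On $L$ we have

$$\mathcal E(\mathbf y)=\sqrt{1+|\mathbf y-\mathbf z|^2}-1.$$

Let $u$ attain $V$ and let $h\in(0,1)$. The control $(1-h)u$ has error $\mathcal O(h^2)$, whereas $V-\|(1-h)u\|^2\ge hV$. Letting $h\to0$ in (2.1) gives $T^*=\infty$. ∎

## B Global ensemble controllability

The next lemma is of the same kind as the interpolation results in [RBZ21, CLLS23, CD25], and we claim no novelty for it. We include a proof adapted to (1.1).

**Lemma B.1** (Interpolation with rectifiers). *If $\sigma$ is a rectifier, any element of $(\mathbb{R}^d)^N_*$ can be steered to any other in time $1$.*

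*Proof.* Controls can be reversed, concatenated and rescaled, so reachability is an equivalence relation. Since $(\mathbb{R}^d)^N_*$ is connected for $d\ge2$, it suffices to show that the classes are open.

Call a map of $\mathbb{R}^d$ *admissible* if it sends every data set to an equivalent one. Translations are admissible. So is any linear map $A$ with $\det A>0$. To see this, join the identity to $A$ by a smooth path $A(t)$ of invertible matrices, and choose $c$ such that all the curves $A(t)x^i+c$ stay in $K$. These curves solve (1.1) with a common control.

The shears $y\mapsto y+\lambda\sigma(y_1)e_2$ are flows of (1.1). Conjugating them by affine maps of positive determinant, we see that

$$y\mapsto y+\lambda\,\sigma(\ell\cdot y+\beta)\,v$$

is admissible for all nonzero orthogonal vectors $\ell,v$ and all $\lambda,\beta\in\mathbb{R}$. Let $\tilde\sigma$ be the difference between $\sigma$ and the affine function which agrees with it on $[s_0,\infty)$. By composition, $y\mapsto y+h(\ell\cdot y)v$ is admissible for every linear combination $h$ of translates of $\tilde\sigma$.

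Such combinations take arbitrary values at any points $r_1<\dots<r_N$. Indeed, by the minimality of $s_0$ there is $s_*<s_0$ such that $\tilde\sigma(s_*)\ne0$ and $s_0-s_*$ is smaller than all the gaps $r_{i+1}-r_i$. The matrix $(\tilde\sigma(r_i-r_j+s_*))_{i,j}$ is then triangular with nonzero diagonal.

If $v$ is not parallel to any difference $x^i-x^j$, some $\ell\perp v$ takes distinct values at the data. We can then move the points independently in the direction $v$. Choose a basis of such directions. They keep this property near $\mathbf x$, so $d$ successive small moves reach every data set close to $\mathbf x$. ∎
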